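\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Social Learning on a Link Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which network learns best among those with a given number of links. There are $N$ agents, who decide in a uniformly random order and hold binary signals of accuracy $p=1-q$. For $p\le 0.7$ and strategies that treat the two states symmetrically, we prove that on every graph with at most $MN$ links the expected fraction of wrong decisions is at least $q/(M+1)$. The celebrities graph of Bahar, Arieli, Smorodinsky and Tennenholtz, with $M$ mutually linked celebrities, attains this value in every equilibrium as $N\to\infty$. For $p<0.7$, any networks that attain it with such strategies must also consist essentially of celebrities and commoners. With strong enough signals and large $M$ the celebrities graph is no longer optimal, but its limiting error is always within a factor of $4/3$ of the optimum.
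\end{abstract}

\section{Introduction}

People who face a decision can learn from friends who faced it earlier. Friendships last much longer than any one decision, so the same network has to serve many issues, each with its own order of arrival. \citet{BAST} found a simple network that does so. In their \emph{celebrities graph} a few agents, the celebrities, are linked to all the others, the commoners, and no two commoners are linked. Commoners who arrive before every celebrity act on their own signals. The first celebrity aggregates these actions, and later agents can follow her.

Other networks are now known to support learning as well, including some in which all agents have identical positions \citep{ASS}. Is there, then, anything special about the celebrities graph? Links are costly to maintain, so a natural test is to compare it with all networks that have the same number of links.

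At first sight it does poorly on this test. With $M$ celebrities it has about $MN$ links, enough to give every agent $2M$ friends, yet almost every agent has only $M$. A fraction $1/(M+1)$ of the agents therefore decide without observing anyone, compared with $1/(2M+1)$ in a regular graph. We show that when signals are weak the celebrities graph is nevertheless optimal in large populations, for every $M$ and with the exact constant.

\subsection{Our contributions}

Let $p=1-q$ be the accuracy of the signals. The \emph{error} of a network is the expected fraction of agents who take the wrong action. Unless stated otherwise the arrival order is uniform. We use the variant of the celebrities graph, also mentioned by \citet{BAST}, in which the celebrities are linked to one another.

\begin{itemize}
\item Our main result is that for $p\le0.7$ every graph with $N$ agents and $|E|$ links has error at least $qN/(N+|E|)$. The bound holds for all strategies that treat the two states symmetrically, whether or not they form an equilibrium, and even if the agents know the order. For each fixed $M$ the celebrities graph attains it, in every equilibrium, as $N\to\infty$.

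\item For $p<0.7$ and such strategies, celebrities are necessary for optimality. If networks with at most $MN$ links attain the bound in the limit, then almost every agent has exactly $M$ friends, all of whom belong to a set of $o(N)$ agents.

\item Some restriction on $p$ is needed. For large $M$ another network does strictly better if $p>(1+\sqrt5)/4\approx0.809$ and the agents know the order, or if $p>(\sqrt{105}-3)/8\approx0.906$ and they do not. However, three quarters of the lower bound holds for every $p$ and all strategies.
\end{itemize}

The intuition is that a link to a celebrity delivers an almost certainly correct action as soon as the celebrity has arrived. A link between two commoners can serve either of them, but it often delivers no more than a single signal. To first order these two effects cancel. The comparison is decided by the next order, and there it matters how much an agent gains from observing two uninformed friends. That gain is small when signals are weak.

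\subsection*{A positive interpretation}

Learning does not require opinion leaders. Our results show that, with weak signals, learning at the least possible cost in links does require them. They appear in the optimal networks even though no agent has a better signal than any other.

\subsection*{A constructive interpretation}

To obtain error below $\epsilon$, \citet{BAST} use $\frac8\epsilon\ln\frac4\epsilon$ celebrities. In a large population $\lfloor q/\epsilon\rfloor$ linked celebrities suffice. Under the assumptions of our main result, every network needs more than $q/\epsilon-1$ links per agent. This determines the designer's cost to within one link per agent.

\subsection{Related literature}

The herding model is due to \citet{Banerjee} and \citet{BHW}. The use of isolated agents, or guinea pigs, to prevent herding goes back to \citet{Smith} and \citet{Sgroi}. \citet{ADLO} study general observation structures under a fixed order. Our upper bounds use their improvement principle, by which a rational agent does at least as well as she would by imitation.

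The combination of a fixed network with a random order comes from \citet{BAST}. \citet{ASS} show that expanders of large degree support learning, and we follow them in focusing on state-symmetric behavior. Without a limit on links, \citet{Wan} obtain $O(\log N)$ mistakes for majority voters on a random graph of density $\Theta(1/\log N)$.

The closest earlier result is Theorem 1 of \citet{Lu}, which states that bounded average degree rules out asymptotic learning under a random order. Their argument counts the agents who observe nobody. The expected number of such agents is the Caro--Wei sum $\sum_v1/(d_v+1)$, where $d_v$ is the degree of $v$, and this sum is at least $N^2/(N+2|E|)$ \citep{Caro,Wei,AS}. The resulting bound on the error is $q/(2M+1)$. \citet{Guo} note that the error of the celebrities graph is at least of order $1/M$, and give an approximation algorithm for making a given network learn with few modifications. We know of no earlier work that identifies the optimal error, or the optimal networks, for a given number of links.

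Two of our tools have precedents elsewhere. Lemma \ref{lem:product} is in the spirit of the bounds of \citet{KN} for epidemics on networks with cycles. Lemma \ref{lem:cross} is a standard single-crossing argument from reliability theory \citep{BP}.

\section{Model}

We use the model of \citet{BAST}. The agents are the $N$ vertices of an undirected graph $G=(V,E)$. We write $u\sim v$ if $u$ and $v$ are linked, and $d_v$ for the degree of $v$. For each issue a state $\theta\in\{0,1\}$ is drawn uniformly. Conditionally on $\theta$, the agents receive independent binary signals, each equal to $\theta$ with probability $p\in(\frac12,1)$. We put $q=1-p$. The agents arrive in a random order that is independent of the state and the signals. On arrival, agent $v$ sees her signal and the identities and actions of her earlier neighbors. She then chooses $a_v\in\{0,1\}$, and her payoff is $1$ if $a_v=\theta$ and $0$ otherwise.

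The graph and the distribution of the order are commonly known. The order is \emph{hidden} if the agents have no further information, as in \citet{BAST}. It is \emph{public} if they also know its realization, as in \citet{Lu} and \citet{Guo}. A statement that mentions neither case applies to both. An equilibrium is a Bayesian equilibrium, possibly in mixed strategies.

\begin{definition}
The \emph{error} of $G$ under a strategy profile is
\[
\err(G)=\frac1N\sum_{v\in V}\Prob(a_v\ne\theta).
\]
The graph is \emph{$\epsilon$-efficient} if this average is below $\epsilon$ conditionally on each state.
\end{definition}

Issues are independent and are played separately, and the multi-issue objective is a weighted average over them. Bounds for a single issue therefore hold for any number of issues and any weights, so we treat one issue from now on.

\begin{definition}
A strategy profile is \emph{state-symmetric} if flipping an agent's signal and all the actions she observes interchanges the probabilities of her two actions.
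\end{definition}

A state-symmetric equilibrium always exists, since the game is finite and invariant under relabeling the states. If the order is public and indifferent agents follow their signals, then by induction along the order equilibrium play is unique and state-symmetric. The majority rule, with ties broken by the signal, is state-symmetric too.

\begin{definition}
The \emph{celebrities graph} $H(N,M)$ has $M\ge1$ celebrities, each linked to every other agent, and no further links. In the \emph{random celebrities graph} the set of $M$ celebrities is chosen uniformly.
\end{definition}

The graph $H(N,M)$ has fewer than $MN$ links.

\section{Results}

We begin with the lower bound.

\begin{theorem}\label{thm:main}
Let $p\le0.7$ and let the arrival order be uniform. For every graph $G$ and every state-symmetric profile,
\[
\err(G)\ge\frac{qN}{N+|E|}.
\]
In particular, $\err(G)\ge q/(M+1)$ whenever $|E|\le MN$.
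\end{theorem}

The celebrities graph matches it.

\begin{theorem}\label{thm:celeb}
Fix any $p$ and $M$, and let $N\to\infty$. Under the uniform order, every equilibrium on $H(N,M)$ has error $q/(M+1)+o(1)$, also conditionally on each state. Under an arbitrary distribution of the order, the same holds for the expected error of the random celebrities graph.
\end{theorem}

An adversary who chooses the distribution of the order can always choose the uniform one. Hence, for $p\le0.7$ and state-symmetric equilibria, the random celebrities graph also has the best limiting guarantee against such an adversary among all random graphs with at most $MN$ links. The two theorems also give the following.

\begin{corollary}
Let $p\le0.7$, let $\epsilon\le q$ and let the order be uniform. A graph that is $\epsilon$-efficient under a state-symmetric profile has more than $(q/\epsilon-1)N$ links. For large $N$, the graph $H(N,\lfloor q/\epsilon\rfloor)$ is $\epsilon$-efficient in every equilibrium.
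\end{corollary}

Next we describe the optimal networks.

\begin{theorem}\label{thm:stable}
Let $p<0.7$, let the order be uniform and fix an integer $M\ge1$. Let $G_N$ be graphs with $N$ agents and at most $MN$ links, and suppose that $\err(G_N)\to q/(M+1)$ under some state-symmetric profiles. Then $G_N$ has a set $C$ of $o(N)$ agents such that all but $o(N)$ of the other agents have exactly $M$ neighbors, all of them in $C$.
\end{theorem}

The last two results concern stronger signals.

\begin{theorem}\label{thm:all}
Under the uniform order, for every $p$, every graph and every strategy profile,
\[
\err(G)\ge\frac34\cdot\frac{qN}{N+|E|}.
\]
\end{theorem}

\begin{theorem}\label{thm:strong}
Let the order be uniform. Suppose that it is public and $p>(1+\sqrt5)/4$, or that it is hidden and $p>(\sqrt{105}-3)/8$. For every large enough $M$ there is $c>0$ such that, for all large $N$, some graph with at most $MN$ links has error at most $q/(M+1)-c$ in every equilibrium.
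\end{theorem}

\medskip\noindent
\textbf{Proofs intuition:} The proof of Theorem \ref{thm:main} has three steps. First, let $X_v$ count the times that two streams of information merge on their way to $v$. Agent $v$ then errs with probability at least $q\,\Ex[0.72^{X_v}]$ (Lemma \ref{lem:merge}), which leaves a question about random orders on graphs. Second, we bound $\Ex[0.72^{X_v}]$ from below by the solution of a system of differential equations that treats the neighbors of each agent as independent. This bound is valid on every graph (Lemma \ref{lem:product}). Third, we divide the cost of each link between its two ends, charging more to the end that becomes informed more slowly. For every agent, her mistakes and her charges together are at least those of a commoner in the best celebrities graph (Lemma \ref{lem:local}). Summing over the agents gives the theorem.

\section{Detailed proofs}

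\subsection{Auxiliary results}

Fix an order, and let $j_v$ be the number of neighbors who precede $v$. The set $A_v$ of \emph{ancestors} of $v$ consists of $v$ and the ancestors of these neighbors. Put
\[
X_v=\sum_{u\in A_v}(j_u-1)_+ .
\]
Let $q_n$ be the probability that the majority of $n$ signals is wrong, with ties broken by a fair coin. No function of $n$ signals errs with a smaller probability. The sequence $q_n$ is nonincreasing and tends to $0$, and $q_1=q_2=q$. Put
\[
\rho=q_3/q=q(3-2q).
\]
Then $\rho\ge0.72$ for $p\le0.7$, with strict inequality for $p<0.7$.

\begin{lemma}\label{lem:merge}
Under every state-symmetric profile, $\Prob(a_v\ne\theta)\ge q\,\Ex[\rho^{X_v}]$.
\end{lemma}

\begin{proof}
A state-symmetric strategy is a mixture of pure state-symmetric strategies, obtained by randomizing once for each pair of opposite observations. We may therefore fix the order and a pure state-symmetric profile.

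A function of two bits that flips when both bits flip depends on only one of them. So an agent with $j_u=1$ ignores either her signal or her predecessor. Delete the link to the predecessor whenever it is ignored. Let $j'_u$ and $A'_v\subseteq A_v$ refer to the resulting graph. The action $a_v$ depends only on the signals of those $u\in A'_v$ with $j'_u\ne1$. At most $X_v$ of them have $j'_u\ge2$. Since $A'_v$ is connected, $\sum_{u\in A'_v}(j'_u-1)\ge-1$, so at most $X_v+1$ of them have $j'_u=0$. Thus $v$ errs with probability at least $q_{2X_v+1}$.

It remains to show that $q_{2k+1}\ge q\rho^k$. Two more signals can overturn only a majority of one, so
\[
\Delta_k:=q_{2k+1}-q_{2k+3}=(p-q)\binom{2k+1}{k}(pq)^{k+1}.
\]
The ratio $\Delta_{k+1}/\Delta_k=2pq(2k+3)/(k+2)$ increases with $k$. Hence so does $q_{2k+1}/\Delta_k=\sum_{i\ge0}\Delta_{k+i}/\Delta_k$, and so does $q_{2k+3}/q_{2k+1}=1-\Delta_k/q_{2k+1}$. The last ratio equals $\rho$ at $k=0$.
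\end{proof}

This lemma is the only place where state symmetry is used.

\begin{lemma}\label{lem:two}
Under the uniform order and any profile,
\[
\frac Nq\,\err(G)\ge\sum_{v\in V}\frac1{d_v+1}+\sum_{uv\in E}\frac1{d_ud_v}.
\]
\end{lemma}

\begin{proof}
Given an order with $|A_v|\le2$, agent $v$ errs with probability at least $q_2=q$. We have $A_v=\{v\}$ with probability $1/(d_v+1)$. For $u\sim v$, we have $A_v=\{u,v\}$ if $u$ comes first among the at most $d_u+d_v$ agents adjacent to $u$ or $v$, and $v$ precedes her $d_v-1$ other neighbors. This has probability at least $1/((d_u+d_v)d_v)$. Adding the same term with $u$ and $v$ interchanged gives $1/(d_ud_v)$.
\end{proof}

\begin{lemma}\label{lem:clique}
Let $C$ be a clique, and let the order have any distribution. Let $T$ be the number of agents who are observed by the first member of $C$ and have all their neighbors in $C$. In every equilibrium and for every $v$, the probability that $v$ errs while belonging to $C$ or observing a member of $C$ is at most $2^{|C|-1}\Ex[q_{T+1}]$.
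\end{lemma}

\begin{proof}
Let $\eta_i$ be the probability that the $i$th member of $C$ to arrive errs. Each member knows her rank within $C$. The first one can identify the $T$ agents, who observed nobody and so played their signals. Thus $\eta_1\le\Ex[q_{T+1}]$. A later member can copy an earlier one, so $\eta_i\le\eta_1+\dots+\eta_{i-1}$. Hence the probability that some member errs is at most $2^{|C|-1}\eta_1$. Any other agent who observes a member can copy her.
\end{proof}

Integrals without limits are over $t\in[0,\infty)$.

\begin{lemma}\label{lem:cross}
Let $g>0$ be integrable and log-concave on $[0,\infty)$, with $g(0)=1$. Let $0<f\le1$, $\lambda>0$ and $s\ge0$, and suppose that $\int e^{-st}g\ge f/(s+\lambda)$. Then
\[
\int R\,(g-fe^{-\lambda t})\ge0
\]
for every $R\ge0$ such that $R(t)e^{st}$ is nonincreasing.
\end{lemma}

\begin{proof}
The function $\ln g+\lambda t-\ln f$ is concave and is nonnegative at $0$. So $\psi=g-fe^{-\lambda t}$ is either nonnegative everywhere, in which case we are done, or nonnegative up to some $t_0$ and negative afterwards. In the second case $\int R\psi\ge R(t_0)e^{st_0}\int e^{-st}\psi\ge0$.
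\end{proof}

\subsection{Treating neighbors as independent}

From now on let
\[
r=0.72,\qquad \phi(B)=1+\frac{e^{rB}-1}{r}\quad(B\ge0).
\]
The function $\phi$ is increasing and convex. It is also log-concave, because $\phi'/\phi=r/(1-(1-r)e^{-rB})$ decreases from $1$ to $r$. In particular $\phi'\le\phi$.

We generate the uniform order by independent exponential arrival times with a common rate $w>0$, to be chosen later. Put $D_v=w(d_v+1)$ and consider the system
\begin{equation}\label{eq:ode}
g_v(t)=e^{-D_vt}\phi(B_v(t)),\qquad B_v'=w\sum_{u\sim v}g_u,\qquad B_v(0)=0 .
\end{equation}
We have $g_v(0)=1$ and $(\ln g_v)'\le-D_v+w\sum_{u\sim v}g_u$. The right side is at most $-w$ as long as all $g_u\le1$. Hence the solution exists for all $t\ge0$, each $g_v$ is decreasing, and $g_v\le e^{-wt}$. It follows that $B_v$ is increasing, bounded and concave, and therefore that $g_v$ is log-concave.

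\begin{lemma}\label{lem:product}
For every graph and every agent $v$, $\ \Ex[r^{X_v}]\ge w\int g_v$.
\end{lemma}

\begin{proof}
We prove a stronger statement about sets of agents who have not yet arrived. Let $J\subseteq S\subseteq V$. Let $j_u(t)$ be the number of neighbors of $u$ who have arrived by time $t$. Let $A(S,t)$ be the union of the sets $A_y$ over all $y$ who have a neighbor in $S$ and have arrived by time $t$. Define $Z_{S,J}(t)=0$ if some member of $S$ has arrived by time $t$, and otherwise $Z_{S,J}(t)=r^Y$, where
\[
Y=\sum_{u\in S\setminus J}(j_u(t)-1)_++\sum_{u\in J}j_u(t)+\sum_{y\in A(S,t)}(j_y-1)_+ .
\]
Thus members of $J$ are treated as having one extra predecessor. Put $F_{S,J}(t)=\Ex[Z_{S,J}(t)]$. Conditioning on the arrival time of $v$ gives
\begin{equation}\label{eq:single}
\Ex[r^{X_v}]=w\int F_{\{v\},\emptyset}.
\end{equation}

Let $\partial S$ be the set of agents outside $S$ with a neighbor in $S$. For $y\in\partial S$ let $S_y$ be the set of her neighbors in $S$. The value $Z_{S,J}$ is a function of the list of arrivals so far, and it changes in only two ways. It drops to $0$ when a member of $S$ arrives. When $y\in\partial S$ arrives at time $t$, it becomes $r^{|J\cap S_y|}Z_{S\cup\{y\},J\cup S_y}(t-)$. Every agent who has not arrived does so at rate $w$. Bounding $\Ex[Z_{S,J}\mathbf 1\{y\text{ has not arrived}\}]$ by $F_{S,J}$, we obtain
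\begin{equation}\label{eq:hier}
F_{S,J}'\ge-w(|S|+|\partial S|)F_{S,J}
+w\sum_{y\in\partial S}r^{|J\cap S_y|}F_{S\cup\{y\},J\cup S_y}.
\end{equation}

We compare $F_{S,J}$ with the product
\[
\Pi_{S,J}=\prod_{u\in S\setminus J}g_u\ \prod_{u\in J}e^{-D_ut}\phi'(B_u).
\]
Put $\beta_u=\phi'(B_u)/\phi(B_u)$ for $u\in S\setminus J$ and $\beta_u=r$ for $u\in J$. Then
\begin{align*}
\frac{\Pi_{S,J}'}{\Pi_{S,J}}
&=-w|S|-w\sum_{u\in S}\sum_{y\sim u}(1-\beta_ug_y)\\
&\le-w|S|-w\sum_{y\in\partial S}\Big(1-g_y\prod_{u\in S_y}\beta_u\Big).
\end{align*}
Here we dropped the terms with $y\in S$. We then used $\beta_u,g_y\in[0,1]$ and the inequality $\sum_i(1-x_i)\ge1-\prod_ix_i$ for $x_i\in[0,1]$. Moreover,
\[
\Pi_{S,J}\;g_y\prod_{u\in S_y}\beta_u=r^{|J\cap S_y|}\,\Pi_{S\cup\{y\},J\cup S_y}.
\]
So $\Pi$ satisfies \eqref{eq:hier} with the inequality reversed.

We now show $F_{S,J}\ge\Pi_{S,J}$ by downward induction on $|S|$, starting from $S=V$, where the sum in \eqref{eq:hier} is empty. By the induction hypothesis,
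\[
(F_{S,J}-\Pi_{S,J})'\ge-w(|S|+|\partial S|)(F_{S,J}-\Pi_{S,J}).
\]
Both functions equal $1$ at $t=0$, so their difference stays nonnegative. In particular $F_{\{v\},\emptyset}\ge g_v$, and \eqref{eq:single} completes the proof.
\end{proof}

\subsection{Dividing the cost of the links}

We will compare each agent with a reference agent, each of whose neighbors has either $g_u=e^{-t}$ or $g_u=0$. The reference agent is described by
\[
\Phi(s,b)=\int e^{-st}\phi\big(b(1-e^{-t})\big)\,dt .
\]
Expanding $\phi$ and evaluating the beta integrals gives
\begin{equation}\label{eq:series}
s\,\Phi(s,b)=1+\sum_{j\ge1}\frac{r^{j-1}b^j}{(s+1)\cdots(s+j)} .
\end{equation}
Put $\nu=5/4$.

\begin{lemma}\label{lem:numbers}
For $s>0$ and $0\le b\le s$,
\begin{align}
\nu^2\Phi(s,b)+s-b+b\,\Phi(s+1,b)&\ge2\nu,\label{eq:A}\\
\nu^2\Phi(s,b)+s-b/2&\ge2\nu.\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Put $n=s+1$, $z=s-\nu$ and $x=b/n$, so that $0\le x\le s/n<1$. All decimals below are exact.

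\emph{Proof of \eqref{eq:A}.} Multiply the difference of the two sides by $s$, apply \eqref{eq:series}, and drop the nonnegative terms of degree above four in $b$. Since $r\nu^2=9/8$, what remains is
\[
Q=(1-x)z^2-2.5\,xz+x^2\big(c_1+rx\,c_2+r^2x^2c_3\big),
\]
where
\[
c_1=\frac{n(n+1/8)}{n+1},\qquad c_2=\frac{n\,c_1}{n+2},\qquad c_3=\frac{n\,c_2}{n+3}.
\]
Clearly $Q\ge0$ if $z\le0$, so let $z>0$.

Suppose first that $x\le0.8$. We have, successively,
\[
c_1\ge0.96z+1.6,\qquad c_2\ge0.75(z+1),\qquad c_3\ge0.625z .
\]
Indeed, after substituting $n=z+2.25$ and the preceding bound and clearing the denominator, these follow from the positivity of
\begin{gather*}
0.04z^2-0.095z+0.14375,\qquad 0.21z^2-0.1775z+0.4125,\\
0.125z^2-0.84375z+1.6875,
\end{gather*}
all of which have negative discriminants. Hence
\[
Q\ge(1-x)z^2-x\,(2.5-0.96x-0.54x^2-0.324x^3)\,z+x^2(1.6+0.54x).
\]
The discriminant of this quadratic in $z$ is $-x^2$ times
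\[
0.15+0.56x-0.3816x^2+0.5832x^3-0.91368x^4-0.34992x^5-0.104976x^6 .
\]
For $x\le0.8$ the third term is at least $-0.31x$, and the last four together are at least $-0.43x^3\ge-0.28x$. The polynomial is thus at least $0.15-0.03x>0$, and $Q\ge0$.

Now suppose that $x\ge0.8$. Then $s\ge4$ and $n\ge5$, so
\[
c_1+rx\,c_2+r^2x^2c_3\ge c_1\Big(1+0.576\cdot\tfrac57\big(1+0.576\cdot\tfrac58\big)\Big)\ge1.55\,c_1 .
\]
Thus $Q\ge z^2-x(s^2-\nu^2)+1.55\,c_1x^2$. Since $c_1\le n$, the derivative of the right side in $x$ is at most $-s^2+\nu^2+3.1s<0$ for $x\le s/n$. So $Q$ is at least the value of the right side at $x=s/n$, which is
\[
\frac{s\,(8s^2-101s+450)+500}{160(s+1)(s+2)} .
\]
This is positive because $101^2<4\cdot8\cdot450$.

\emph{Proof of \eqref{eq:B}.} The difference of the two sides, multiplied by $s$, is
\[
\tilde Q=z^2-\tfrac12x\,s(s+1)+\nu^2\big(s\Phi(s,b)-1\big).
\]
If $s\le4/3$, then $\frac12s(s+1)\le\frac{14}9<\nu^2$, and $s\Phi-1\ge x$ gives $\tilde Q\ge0$. If $s\ge4/3$, then $rn/(n+1)\ge\frac12$ and $rn/(n+2)\ge\frac13$, so
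\[
s\Phi-1\ge x+x^2/2+x^3/6 .
\]
For $x\ge0.7$ this gives $s\Phi\ge2$, and the left side of \eqref{eq:B} is at least $2\nu^2/s+s/2\ge2\nu$. For $x\le0.7$ it gives
\[
\tilde Q\ge\Big(1-\frac x2\Big)z^2-\frac74xz+x\Big(\frac5{32}+\frac{25}{32}x+\frac{25}{96}x^2\Big).
\]
The discriminant in $z$ is $-x\big[\frac58-\frac x4-\frac{25}{48}(x^2+x^3)\big]$. The bracket is decreasing and is positive at $x=0.7$, so $\tilde Q\ge0$.
\end{proof}

We measure how fast agent $v$ becomes informed by
\[
\lambda_v=\max\Big\{1,\ \frac1{\int e^{-t}g_v}-1\Big\}.
\]
Thus $\int e^{-t}g_v\ge1/(1+\lambda_v)$, with equality if $\lambda_v>1$. Agent $v$ is charged the share $1-\lambda_v/(\lambda_u+\lambda_v)$ of the link $uv$. The two shares of each link sum to one.

\begin{lemma}\label{lem:local}
For every agent $v$,
\[
\nu^2\int g_v+D_v-w\sum_{u\sim v}\frac{\lambda_v}{\lambda_u+\lambda_v}\ \ge\ 2\nu .
\]
\end{lemma}

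\begin{proof}
Write $\lambda=\lambda_v$, $D=D_v$ and $B=B_v$. Define
\[
f_u=\frac{\lambda+1}{\lambda+\lambda_u}\le1,\qquad
b=w\sum_{u\sim v}f_u\le D,\qquad
I(s)=\int e^{-st}\phi(B(t))\,dt .
\]
We must show that
\begin{equation}\label{eq:goal}
\nu^2I(D)+D-b+\frac b{1+\lambda}\ge2\nu .
\end{equation}

\emph{Step 1: comparison with the reference agent.} We claim that
\begin{equation}\label{eq:ref}
I(s)\ge\min\{\Phi(s,b),\,1/\lambda\}\qquad\text{for all }s>0 .
\end{equation}
Both $I$ and $\Phi(\cdot,b)$ are continuous and decrease to $0$. It is therefore enough to prove $I(s)\ge\Phi(s,b)$ when $\Phi(s,b)\le1/\lambda$.

Put $B^*(t)=b(1-e^{-t})$, $k(t)=e^{-st}\phi'(B^*(t))$ and $R(t)=\int_t^\infty k$. The function $k=e^{-st+rB^*}$ is log-concave with $k(0)=1$, so $k(t+t')\le k(t)k(t')$. Also $\int k\le\Phi(s,b)\le1/\lambda$. Hence $R\le k/\lambda$, which says that $R(t)e^{\lambda t}$ is nonincreasing.

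Let $u\sim v$. Since $\int e^{-t}g_u\ge1/(1+\lambda_u)$ and $\lambda\ge1$, Lemma \ref{lem:cross} with the weight $e^{-\lambda t}$ gives
\[
\int e^{-\lambda t}g_u\ge\frac1{\lambda+\lambda_u}=\frac{f_u}{\lambda+1}.
\]
A second application, now comparing $g_u$ with $f_ue^{-t}$ under the weight $R$, gives $\int R\,(g_u-f_ue^{-t})\ge0$. By the convexity of $\phi$ and Fubini's theorem,
\[
I(s)-\Phi(s,b)\ge\int k\,(B-B^*)=w\sum_{u\sim v}\int R\,(g_u-f_ue^{-t})\ge0 .
\]
This proves \eqref{eq:ref}.

\emph{Step 2: the case $\lambda>1$.} Here $I(D+1)=1/(1+\lambda)<1/\lambda$, so \eqref{eq:ref} yields
\begin{equation}\label{eq:lap}
\Phi(D+1,b)\le1/(1+\lambda).
\end{equation}
Write $\Phi(D,b)=1/\lambda'$. Lemma \ref{lem:cross}, applied to the log-concave function $e^{-Dt}\phi(B^*)$ with $s=0$, $f=1$ and the weight $e^{-t}$, gives $\Phi(D+1,b)\ge1/(1+\lambda')$. So $\lambda'\ge\lambda$, and \eqref{eq:ref} yields $I(D)\ge\Phi(D,b)$. Together with \eqref{eq:lap} and \eqref{eq:A}, this proves \eqref{eq:goal}.

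\emph{Step 3: the case $\lambda=1$.} Put $\Lambda(s)=\nu^2I(s)+s-b/2$. We need $\Lambda(D)\ge2\nu$. Let $s_0$ be the smallest $s\ge D$ for which $\Phi(s,b)\le1$ or $s\ge15/8$. If $\Phi(s_0,b)\le1$, then $\Lambda(s_0)\ge2\nu$ by \eqref{eq:ref} and \eqref{eq:B}. Otherwise $I(s_0)\ge1$ and $s_0\ge15/8$, so $\Lambda(s_0)\ge\nu^2+s_0/2\ge2\nu$.

It remains to show that $\Lambda'(s)\le0$ for $D\le s<s_0$. For such $s$ we have $I(s)\ge1$ and $s<15/8$. The function $\gamma(t)=e^{-st}\phi(B(t))=e^{-(s-D)t}g_v(t)$ decreases from $1$ to $0$ and satisfies $\gamma\ge-\gamma'/s$. Hence $\Gamma(t)=\int_t^\infty\gamma$ satisfies $\Gamma\ge\gamma/s\ge-\gamma'/s^2$, and
\[
-I'(s)=\int\Gamma=\int\Gamma\gamma+\int\Gamma(1-\gamma)
\ge\frac{I(s)^2}2+\frac1{2s^2}\ge\frac12+\frac{32}{225}>\frac{16}{25}.
\]
Since $\nu^2=25/16$, this gives $\Lambda'(s)<0$.
\end{proof}

We obtain an inequality about random orders on graphs.

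\begin{corollary}\label{cor:comb}
For every graph, under the uniform order,
\[
\sum_{v\in V}\Ex\big[0.72^{X_v}\big]\ge\frac{N^2}{N+|E|}.
\]
\end{corollary}

\begin{proof}
Sum Lemma \ref{lem:local} over $v$. The terms $D_v$ sum to $w(N+2|E|)$ and the subtracted terms sum to $w|E|$. Thus $\nu^2\sum_v\int g_v\ge2\nu N-w(N+|E|)$. Choose $w=\nu N/(N+|E|)$. Then $w\sum_v\int g_v\ge wN/\nu=N^2/(N+|E|)$, and Lemma \ref{lem:product} applies.
\end{proof}

\subsection{The optimal error}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $p\le0.7$ we have $\rho\ge0.72$. The theorem follows from Lemma \ref{lem:merge} and Corollary \ref{cor:comb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:celeb}]
Apply Lemma \ref{lem:clique} to the set of celebrities. Here $T$ is the number of agents who precede all the celebrities, and each of them errs with probability $q$ in either state. For any distribution of the order and any equilibrium, the error conditional on either state therefore lies between $q\,\Ex[T]/N$ and $q\,\Ex[T]/N+2^M\Ex[q_{T+1}]$.

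If the order is uniform, or if we average over a uniformly chosen set of celebrities, the positions of the celebrities form a uniform $M$-subset of $\{1,\dots,N\}$. Then $\Ex[T]=(N-M)/(M+1)$. Also $T\to\infty$ in probability, so $\Ex[q_{T+1}]\to0$.
\end{proof}

When the order is public the links between celebrities can be dropped, since every celebrity can then identify the $T$ guinea pigs herself.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Put $x_v=1/(d_v+1)$, so that $x_v=(d_v+1)x_v^2$. By Lemma \ref{lem:two},
\begin{align*}
\frac Nq\,\err(G)&\ge\sum_vx_v^2+\sum_{uv\in E}(x_u^2+x_ux_v+x_v^2)\\
&\ge\frac34\Big(\sum_vx_v^2+\sum_{uv\in E}(x_u+x_v)^2\Big).
\end{align*}
The $N+|E|$ numbers that are squared in the last line sum to $\sum_v(d_v+1)x_v=N$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The optimal networks}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
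Put $\mu=1/(M+1)$. By Lemma \ref{lem:merge} and Corollary \ref{cor:comb},
\[
\frac Nq\,\err(G_N)\ge\mu N+(\rho-r)\sum_v\Prob(X_v=1).
\]
Since $\rho>r$, the last sum is $o(N)$.

Call an agent \emph{light} if her degree is at most $\Delta$. Call her a \emph{junction} if she is light and has at least two light neighbors. Let $v$ be a junction with light neighbors $u$ and $u'$. With probability at least $(3\Delta+3)^{-3}$, the first three arrivals among these agents and their neighbors are $u,u',v$, in this order, and then $X_v=1$. So for each fixed $\Delta$ there are $o(N)$ junctions. We can therefore let $\Delta\to\infty$ so slowly that there are $o(N/\Delta)$ junctions.

Let $C$ be the set of agents who are not light. Then $|C|\le2MN/\Delta=o(N)$. In a component of $G_N-C$ with at least three agents, every agent is a junction or is adjacent to one. These components thus contain $o(N)$ agents in total. All other components are singletons or pairs.

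Give a singleton $v$ the score
\[
\frac1{d_v+1}+\mu^2(d_v+1)-2\mu .
\]
It is nonnegative and vanishes only for $d_v=M$. Give a pair $\{u,v\}$, with $\ell=d_u+d_v$, the score
\[
\frac1{d_u+1}+\frac1{d_v+1}+\frac1{d_ud_v}+\mu^2(\ell+1)-4\mu .
\]
Its first three terms sum to at least $\frac4{\ell+2}+\frac4{\ell^2}>\frac4{\ell+1}$, so this score is positive by the AM--GM inequality. Both scores tend to infinity with the degrees. Hence every nonzero score exceeds a positive constant that depends only on $M$.

In each score the coefficient of $\mu^2$ counts the agents of the component and the links that touch it, and no link touches two components. By Lemma \ref{lem:two} the scores therefore sum to at most
\[
\frac Nq\,\err(G_N)+\mu^2(N+|E|)-2\mu\,(N-o(N))\le o(N).
\]
So all but $o(N)$ agents are singletons of degree $M$.
\end{proof}

\section{Strong Signals: Local Leaders}

When signals are strong, two guinea pigs are already very informative. It then pays to redirect a few links from the celebrities to local leaders.

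\begin{proof}[Proof of Theorem \ref{thm:strong}]
Fix an even number $k=2h$, let $M>k$, and put $m=M+1$. Take a clique of $(k+1)M$ celebrities. Divide the other agents into groups of size $1+k+h$, each consisting of the following:
\begin{itemize}
\item a \emph{leader}, linked to $M-h$ celebrities;
\item $k$ \emph{followers}, each linked to the leader and to $M-1$ celebrities;
\item $h$ \emph{commoners}, each linked to $M+1$ celebrities.
\end{itemize}
Within a group, the leader and the followers use pairwise disjoint sets of celebrities. The links of the commoners are spread so that every celebrity has $\Omega(N)$ of them. Each group uses exactly $M$ links per member. We leave a bounded number of agents isolated, to settle divisibility and to pay for the clique. The graph then has at most $MN$ links.

Let $N\to\infty$. In Lemma \ref{lem:clique} we have $T\to\infty$ in probability. So in every equilibrium the probability that an agent observes a celebrity and errs is $o(1)$, and we omit such terms. We bound the expected number of mistakes in one group, divided by $q$. Constants in $O(\cdot)$ may depend on $k$ and $q$.

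Use exponential arrival times of rate $1$. If the leader has not arrived by time $t$, then each follower is independently in one of three situations. She has not arrived, with probability $e^{-t}$. She has arrived and played her signal without observing anyone, with probability $x(t)=(1-e^{-Mt})/M$. Or she has arrived after one of her celebrities, with probability $y(t)=1-e^{-t}-x(t)$. In the last case we call her informed.

\emph{The leader.} She arrives at time $t$, before her celebrities, with density $e^{-(m-h)t}$. If she sees no follower she plays her signal.

If she sees one follower, then she errs with probability $q$ when that follower is uninformed, and is right otherwise. For a public order this is immediate. For a hidden order, the follower is informed with a positive conditional probability that does not depend on $N$. In both states the follower's action is then more accurate than a signal, so the leader copies it.

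If she sees two followers, she can take the majority of their actions and her signal. This errs with probability $q\rho$ if neither is informed, $q^2$ if one is, and $0$ if both are. With a public order she can instead copy an informed follower whenever there is one. Put $\eta=0$ for a public order and $\eta=q$ for a hidden one. The probability that she sees at least three followers and no celebrity is $O(m^{-4})$. Her contribution is therefore at most
\begin{align*}
&\int e^{-(m-h)t}\Big(e^{-kt}+kx\,e^{-(k-1)t}+\binom k2(\rho x^2+2\eta xy)\Big)dt+O(m^{-4})\\
&\quad=\frac1{m+h}+\frac k{(M+h)(2M+h)}+\frac{k(k-1)}{m^3}\Big(\frac\rho6+\frac{5\eta}{12}\Big)+O(m^{-4}).
\end{align*}
For the last term we substituted $\tau=mt$ and used
\[
\int e^{-\tau}(1-e^{-\tau})^2d\tau=\frac13,\qquad
\int e^{-\tau}(1-e^{-\tau})(\tau-1+e^{-\tau})\,d\tau=\frac5{12}.
\]

\emph{The followers.} A follower observes nobody with probability $1/m$. If she observes only the leader she can copy her. The probability that she arrives after time $t$ but before her celebrities is $e^{-Mt}/M$. The case in which she copies a leader who saw at least two followers has probability $O(m^{-4})$. Each follower thus contributes at most
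\begin{align*}
&\frac1m+\int\frac{e^{-Mt}}M\,e^{-(m-h)t}\big(e^{-(k-1)t}+(k-1)x\big)dt+O(m^{-4})\\
&\quad=\frac1m+\frac1{M(2M+h)}+\frac{k-1}{6m^3}+O(m^{-4}).
\end{align*}

\emph{The total.} The commoners contribute $h/(m+1)$. The whole group therefore contributes at most
\[
\frac1{m+h}+\frac km+\frac h{m+1}+\frac k{M(M+h)}+\frac{k(k-1)(2+2\rho+5\eta)}{12m^3}+O(m^{-4}).
\]
When we expand in $1/m$ the terms of order $m^{-2}$ cancel, and we are left with
\[
\frac{1+k+h}m+\frac1{m^3}\Big(\frac{k(k-1)(2+2\rho+5\eta)}{12}-\frac{k^2}4+\frac{5k}2\Big)+O(m^{-4}).
\]
If $2\rho+5\eta<1$, we can fix $k$ so that the bracket is negative. For all large $M$ the limiting error is then at most a constant strictly below $q/m$. Recall that $\rho=q(3-2q)$. For $\eta=0$ the condition reads $4q^2-6q+1>0$, that is, $p>(1+\sqrt5)/4$. For $\eta=q$ it reads $4q^2-11q+1>0$, that is, $p>(\sqrt{105}-3)/8$.
\end{proof}

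We have not determined the exact accuracy at which the celebrities graph stops being optimal. The question is open between $0.7$ and the thresholds of Theorem \ref{thm:strong}. We also do not know whether Theorem \ref{thm:main} extends to equilibria that are not state-symmetric. For those we have only Theorem \ref{thm:all}.

\begin{thebibliography}{99}

\bibitem[Acemoglu et~al.(2011)]{ADLO}
D.~Acemoglu, M.~A. Dahleh, I.~Lobel, and A.~Ozdaglar.
Bayesian learning in social networks.
\emph{Review of Economic Studies}, 78:1201--1236, 2011.

\bibitem[Alon and Spencer(1992)]{AS}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}. Wiley, 1992.

\bibitem[Arieli et~al.(2020)]{ASS}
I.~Arieli, F.~Sandomirskiy, and R.~Smorodinsky.
On social networks that support learning. arXiv:2011.05255, 2020.

\bibitem[Bahar et~al.(2020)]{BAST}
G.~Bahar, I.~Arieli, R.~Smorodinsky, and M.~Tennenholtz.
Multi-issue social learning.
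\emph{Mathematical Social Sciences}, 104:29--39, 2020. arXiv:1605.02489.

\bibitem[Banerjee(1992)]{Banerjee}
A.~V. Banerjee.
A simple model of herd behavior.
\emph{Quarterly Journal of Economics}, 107:797--817, 1992.

\bibitem[Barlow and Proschan(1965)]{BP}
R.~E. Barlow and F.~Proschan.
\emph{Mathematical Theory of Reliability}. Wiley, 1965.

\bibitem[Bikhchandani et~al.(1992)]{BHW}
S.~Bikhchandani, D.~Hirshleifer, and I.~Welch.
A theory of fads, fashion, custom, and cultural change as informational cascades.
\emph{Journal of Political Economy}, 100:992--1026, 1992.

\bibitem[Caro(1979)]{Caro}
Y.~Caro.
New results on the independence number.
Technical report, Tel Aviv University, 1979.

\bibitem[Guo et~al.(2026)]{Guo}
W.~Guo, E.~Xiong, and J.~Gao.
Robust sequential learning in random order networks.
In \emph{Proceedings of AAMAS}, 2026. arXiv:2602.08953.

\bibitem[Karrer and Newman(2010)]{KN}
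B.~Karrer and M.~E.~J. Newman.
Message passing approach for general epidemic models.
\emph{Physical Review E}, 82:016101, 2010.

\bibitem[Lu et~al.(2024)]{Lu}
K.~Lu, J.~Chong, M.~Lu, and J.~Gao.
Enabling asymptotic truth learning in a social network. arXiv:2410.04317, 2024.

\bibitem[Sgroi(2002)]{Sgroi}
D.~Sgroi.
Optimizing information in the herd: guinea pigs, profits, and welfare.
\emph{Games and Economic Behavior}, 39:137--166, 2002.

\bibitem[Smith(1991)]{Smith}
L.~Smith.
\emph{Essays on Dynamic Models of Equilibrium and Learning}.
PhD thesis, University of Chicago, 1991.

\bibitem[Wan et~al.(2016)]{Wan}
J.~Wan, Y.~Xia, L.~Li, and T.~Moscibroda.
Information cascades on arbitrary topologies.
In \emph{Proceedings of ICALP}, 2016. arXiv:1604.07166.

\bibitem[Wei(1981)]{Wei}
V.~K. Wei.
A lower bound on the stability number of a simple graph.
Technical memorandum, Bell Laboratories, 1981.

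\end{thebibliography}
\end{document}
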